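# Transient bounds in boundary stabilization to trajectories for the 3D Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilizing a heat equation with bounded lower order terms from the boundary at rate $\lambda$ forces a transient of size $e^{c\sqrt\lambda}$. We show that in an incompressible fluid the pressure can break this barrier. For each $k\ge2$, an explicit time-periodic perturbation, arbitrarily small in $C^k$, turns any smooth target with bounded derivatives into one that is locally stabilized at every rate by a single actuator, supported in a prescribed open part of the boundary. The transient constant, the feedback gain and the inverse radius of attraction are at most $\lambda^{O(k)}$. The linearized system is null controllable at a cost polynomial in $1/T$.

We also prove lower bounds that hold for all boundary controls. For a target of class $C^k$ in time, $k\ge14$, the transient constant is at least $\lambda^{k/5}$ for large $\lambda$. For a target of Gevrey order $s$ in time it is at least $\exp(\lambda^{\theta_s-o(1)})$, with $\theta_s=\min\{\frac12,\frac5{2s+6}\}$. For $s>2$, examples controlled on the whole boundary show that this exponent is optimal.

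## 1. Introduction

We consider a viscous incompressible fluid in a bounded connected open set $\Omega\subset\mathbb R^3$ with smooth boundary $\Gamma$. With the viscosity normalized to one, its velocity satisfies
$$\partial_tu+u\cdot\nabla u-\Delta u+\nabla p=f_0,\qquad \operatorname{div}u=0,\qquad u|_\Gamma=\gamma+\zeta ,$$
where $f_0$ and $\gamma$ are given and $\zeta$ is the control. A *target* is a bounded solution $\hat u$ in $(0,\infty)\times\Omega$ with $\zeta=0$. Every regular enough bounded solenoidal field is a target for suitable $f_0$ and $\gamma$. The difference $v=u-\hat u$ solves
$$\partial_tv-\Delta v+\mathcal B(\hat u)v+v\cdot\nabla v+\nabla p=0,\qquad \operatorname{div}v=0,\qquad v|_\Gamma=\zeta, \tag{1.1}$$
with $\mathcal B(\hat u)v=\hat u\cdot\nabla v+v\cdot\nabla\hat u$. Dropping $v\cdot\nabla v$ gives the *Oseen–Stokes system*.

Under uniform bounds on the target and its first derivatives, Rodrigues [22] constructed for each $\lambda>0$ a feedback, acting through $M$ actuators in a given open set $\Gamma_{\rm c}\subseteq\Gamma$, such that
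$$\|v(t)\|_{H^1}\le Ce^{-\lambda t}\|v(0)\|_{H^1}\quad(t\ge0),\qquad\text{provided }\|v(0)\|_{H^1}\le\epsilon . \tag{1.2}$$
See [6] for internal controls, [5] for stationary targets, and [16] for recent semiglobal results with internal controls. The numbers $M$, $C$ and $\epsilon$ depend on $\lambda$ in a way that [22] leaves unspecified. We ask how good they can be.

The *transient constant* $\mathfrak C(\hat u,\lambda)$ is the infimum of the $C$ with the following property: every small enough solenoidal $v_0\in H^1_0$ is the initial value of a solution of (1.1) satisfying (1.2). No restriction is placed on $\zeta$. The *cost* $\mathfrak N(\hat u,T)$ is the infimum of the $C$ such that, in the Oseen–Stokes system, every solenoidal $v_0\in L^2$ tangent to $\Gamma$ can be driven to $v(T)=0$ with $\|\zeta\|_{L^2((0,T)\times\Gamma)}\le C\|v_0\|_{L^2}$.

For the heat equation with bounded lower order terms, Gaussian estimates make the corresponding quantities at least $e^{c\sqrt\lambda}$ and $e^{c/T}$, however the coefficients depend on time (cf. [20]). The upper bounds known to us for fluids with localized controls are of this size or larger. They are the costs $e^{C/T}$ for the Stokes system [10] and $e^{C/T^4}$ for the Oseen–Stokes system [13], the transient constant $e^{C\sqrt\lambda}$ for planar flows near rest [23], and the bounds near planar steady states derived from [13] in [24].

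Let $e_i$ be the eigenfunctions of the Stokes operator. For $k\ge2$ put
$$w_k(t,x)=\sum_{j\ge1}j^{-24k-2}\cos(2\pi j^{24}t)\,e_{\iota(j)}(x),\qquad \iota(j)=j+1-2^{\lfloor\log_2j\rfloor}. \tag{1.3}$$
This field is solenoidal, periodic in time and of class $C^k$, and it vanishes on $\Gamma$. The following statement summarizes Theorems 3.1, 4.1, 5.1 and 5.2.

**Main Theorem.** *Let $\theta_s=\min\{\frac12,\frac5{2s+6}\}$.*

**(a)** *Every nonempty open $\Gamma_{\rm c}\subseteq\Gamma$ supports a smooth normal field $g$ for which, with some $b>0$, the following holds. Let $\hat u=\hat u_0+\varepsilon w_k$, where $k\ge2$, $\varepsilon\ne0$, and $\hat u_0$ is solenoidal and bounded with all its derivatives. For every large $\lambda$ there are linear functionals $\mathbf K^{\lambda,t}$ on $L^2(\Omega,\mathbb R^3)$, of norm at most $\lambda^{bk}$, such that the feedback*
$$\zeta(t)=v(0)|_\Gamma+g\int_0^t\mathbf K^{\lambda,r}v(r)\,dr \tag{1.4}$$
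*gives (1.2) with $C=\lambda^{bk}$ and $\epsilon=\lambda^{-bk}$, for solenoidal data with $v(0)|_\Gamma\in\mathbb Rg$. Moreover $\mathfrak N(\hat u,T)\le T^{-bk}$ for small $T$.*

**(b)** *For every target, $\mathfrak C(\hat u,\lambda)\ge c\lambda$. Suppose that, in some ball, $\hat u$ is of class $C^k$ in time with $k\ge14$, or of Gevrey order $s\ge1$ in time. Then, for large $\lambda$, $\mathfrak C(\hat u,\lambda)\ge\lambda^{k/5}$ in the first case, and $\mathfrak C(\hat u,\lambda)\ge\exp(\lambda^\theta)$ for any fixed $\theta<\theta_s$ in the second.*

**(c)** *For $s>2$ and $\theta>\theta_s$ there is a target of Gevrey order $s$ in time, vanishing on $\Gamma$, with $\mathfrak C(\hat u,\lambda)\le\exp(\lambda^\theta)$ for large $\lambda$. Here the controls act on all of $\Gamma$.*

Thus, for the targets in (a), the theorem of [22] holds with $M=1$ and polynomial constants. By (b), no choice of actuators achieves polynomial constants for a stationary target, or for one that is $C^\infty$ in time. The exponent $\frac12$ of the heat equation can be lowered within the Gevrey class of order $s$ exactly when $s>2$.

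The mechanism is as follows. A normal boundary velocity instantly creates a potential flow $X$ in all of $\Omega$ (cf. [21]). This flow displaces the vorticity of the target, which amounts to a force $X\times\operatorname{curl}\hat u$. Up to sign, that force is the operator $L^{\mathcal F}_{\hat u}$ in the Riccati equation of [22, Section 4.4]. The field (1.3) carries each mode on its own time frequencies, so tuning the actuator selects a mode. Lemma 4.2 shows, with a polynomial bound, that the forces obtained in this way suffice, even if $X$ has stagnation points. The lower bounds count how many independent forces the mechanism can produce.

We borrow several ideas. Potential flows were used for control by Coron [11], and resonant oscillations by Agrachev and Sarychev [1]. In [4], one moving actuator replaces many fixed ones. The role of moment conditions in localizing a fluid goes back to [12], and Lemma 3.2 is a variant of the weighted inequalities in [2]. The iteration in time is that of Lebeau and Robbiano [18], the passage to feedback follows [22, 24], and Lemma A.1 is a genericity argument in the spirit of [17].

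Section 2 collects preliminaries and Section 3 proves the lower bounds. Section 4 constructs null controls of polynomial cost. Section 5 treats the nonlinear system. Two auxiliary proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the spatial $L^2$ norm and product, and $|\cdot|$ for Euclidean norms and Lebesgue measure. We set $W(I,X,Y)=L^2(I,X)\cap H^1(I,Y)$ and $\mathsf S(q)=\nabla q+\nabla q^\top$. The ball of radius $r$ about the origin is $B_r$, and $\mathbf n$ is the outward normal. The constants $C,c>0$ may change from line to line and never depend on $T$, $\tau$, $\lambda$ or the initial time.

## 2. Preliminaries

### 2.1. Functional spaces and solutions

Let $H$ be the space of solenoidal $L^2$ fields tangent to $\Gamma$, $\Pi$ the orthogonal projection onto $H$, and $V=H\cap H^1_0$. The Stokes operator $L=-\Pi\Delta$ has orthonormal eigenfunctions $e_i$ and eigenvalues $\alpha_i\asymp i^{2/3}$. Let $\Pi_N$ be the projection onto $H_N=\operatorname{span}\{e_i: i\le N\}$. By elliptic regularity, $\|z\|_{C^j}\le C_jN^{(j+2)/3}\|z\|$ on $H_N$, so (1.3) converges in $C^k$. We also use the continuous inclusion [14]
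$$H\cap H^1\subset \mathrm D(L^{1/8}). \tag{2.1}$$

A *solution* of (1.1) on a bounded interval $I$ is a solenoidal $v\in L^2(I,H^1)$, weakly continuous in $L^2$, such that for all $\phi\in W(I,\mathrm D(L),H)$
$$\tfrac{d}{dt}(v,\phi)=(v,\partial_t\phi)-(\nabla v,\nabla\phi)+(v,\mathsf S(\phi)\hat u)+(v,v\cdot\nabla\phi). \tag{2.2}$$
Its control is its trace. For the Oseen–Stokes system the last term is omitted, and the adjoint system is
$$-\partial_tq+Lq=\Pi(\mathsf S(q)\hat u). \tag{2.3}$$
Testing with the strong solution of the adjoint system with source $v$ and zero final value gives, for Oseen–Stokes solutions and $T\le1$,
$$\|v\|_{L^2((0,T)\times\Omega)}\le C\big(\|v(0)\|+\|\zeta\|_{L^2((0,T)\times\Gamma)}\big). \tag{2.4}$$

### 2.2. Smoothing in time

**Lemma 2.1.** *Let $A\ge0$ be self-adjoint in a Hilbert space $\mathcal H$, $T\le\frac12$ and $m\ge1$. Let $N\in C^m([0,2T],\mathcal L(\mathrm D(A^{1/2}),\mathcal H))$ satisfy $\binom mj\|\partial_t^jN\|\le R\,\Theta^j$ for $0\le j\le m$. If $-\partial_tq+Aq=Nq$ in $(0,2T)$, then*
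$$\|\partial_t^jq\|_{L^2((0,T),\mathrm D(A))}\le\Lambda^{j+1}\|q(2T)\|_{\mathcal H}\quad(j\le m),\qquad \Lambda=C_R\,(m/T+\Theta),$$
*where $C_R\ge2$ depends only on $R$.*

*Proof.* Let $I_j=(0,2T-\frac{jT}{m+1})$ and $c_j=\|\partial_t^jq\|_{W(I_{j+1},\mathrm D(A),\mathcal H)}$. The energy estimate gives $c_{-1}:=\|q\|_{L^2(I_0,\mathcal H)}\le C\|q(2T)\|_{\mathcal H}$.

Differentiate the equation $j$ times, which is justified inductively by difference quotients. Multiply by a cutoff equal to $1$ on $I_{j+1}$ and to $0$ at the right end of $I_j$. Maximal regularity for $-\partial_t+A-N$ gives
$$c_j\le C\frac mT\,c_{j-1}+C\sum_{i=1}^j\Theta^ic_{j-i}.$$
The claim follows by induction if $C_R$ is large. ∎

### 2.3. Actuators

An *actuator* is a field $g\in C^\infty(\Gamma,\mathbb R^3)$ with $\int_\Gamma g\cdot\mathbf n=0$. Let $G$ solve the stationary Stokes system with trace $g$. Then $G=\Pi G+X$, where $X=\nabla h$, $\Delta h=0$ and $\partial_{\mathbf n}h=g\cdot\mathbf n$. We call $g$ *nondegenerate* if $X$ has no zero of infinite order in $\overline\Omega$.

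**Lemma 2.2.** *Every nonempty open $\Gamma_{\rm c}\subseteq\Gamma$ supports a nondegenerate actuator parallel to $\mathbf n$. For every nondegenerate actuator there are $C_0$ and $d\ge1$ with*
$$\big|\{x\in\Omega:|X(x)|\le\eta\}\big|\le C_0\,\eta^{1/d}\qquad(\eta>0). \tag{2.5}$$

The proof is in Section A.1.

For $\zeta=\kappa(t)g$ with $\kappa\in H^1$, the Oseen–Stokes solution is $v=z+\kappa G$, where
$$\partial_tz+Lz+\Pi\mathcal B(\hat u)(z+\kappa G)=-\dot\kappa\,\Pi G . \tag{2.6}$$
Suppose that $v$ is such a solution for a target $u_1$, and that $q$ solves (2.3) for a target $u_2$. Since $(\nabla G,\nabla q)=0$, (2.2) gives
$$\tfrac d{dt}(v,q)=\kappa\,o_q+(u_1-u_2,\mathsf S(q)v),\qquad o_q:=(G,\partial_tq+\mathsf S(q)u_2). \tag{2.7}$$

## 3. Lower bounds for arbitrary boundary controls

After a translation, let $\overline{B_{5r}}\subset\Omega$. We say that $\hat u$ has *Gevrey order $s\ge1$ in time* in this ball if $\|\partial_t^j\hat u\|_{L^\infty((0,1)\times B_{5r})}\le R^{j+1}(j!)^s$ for some $R$ and all $j$. Put $\beta_s=\min\{1,\frac5{2s+1}\}$, so that $\theta_s=\beta_s/(1+\beta_s)$.

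**Theorem 3.1.** *Every target satisfies $\mathfrak C(\hat u,\lambda)\ge c\lambda$. In addition, the following hold for large $\lambda$ and small $T$.*

*(i) If $\hat u$ has Gevrey order $s$ in time in $B_{5r}$, $\theta<\theta_s$ and $0<\beta<\beta_s$, then $\mathfrak C(\hat u,\lambda)\ge\exp(\lambda^\theta)$ and $\mathfrak N(\hat u,T)\ge\exp(T^{-\beta})$.*

*(ii) If $\hat u\in C^k([0,1],L^\infty(B_{5r}))$ with $k\ge14$, then $\mathfrak C(\hat u,\lambda)\ge\lambda^{k/5}$ and $\mathfrak N(\hat u,T)\ge T^{-k/5}$.*

### 3.1. Auxiliary results

Here norms are taken over $\mathbb R^3$, and $\mathbb P$ is the Leray projection of $\mathbb R^3$. For an integer $\mu\ge2$ set
$$\rho(x)=\big(\min\{2,\max\{1,|x|/r\}\}\big)^\mu .$$
Take a basis $Y_1,\dots,Y_{\mu^2-1}$ of homogeneous harmonic polynomials of degrees $1,\dots,\mu-1$, with gradients orthonormal in $L^2(B_r)$. For $F\in L^2$ vanishing outside $B_{2r}$, let $\mathbf m(F)$ be the vector of the moments $(F,\nabla Y_i)$. By homogeneity, $|\mathbf m(F)|\le2^\mu\|F\|$.

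**Lemma 3.2.** *For such $F$, $\ \|\rho\,\mathbb PF\|\le C\mu\|\rho F\|+2^\mu|\mathbf m(F)|$, with $C$ independent of $\mu$.*

*Proof.* Rescale to $r=1$ and write $\mathbb PF=F-\nabla p$. Let $S$ run over an orthonormal basis of spherical harmonics, and let $l$ be the degree of $S$. By the expansion of the Newton kernel, the coefficient of $S$ in $p$ at radius $a$ is
$$a^{-l-1}\int_0^at^{l+1}f_S(t)\,dt+a^l\int_a^\infty t^{-l}\tilde f_S(t)\,dt .$$
Here $f_S(t)$ and $\tilde f_S(t)$ are the products in $L^2(\mathbb S^2)$ of $F(t\omega)$ with
$$\frac{lS\omega+\nabla_\omega S}{2l+1}\qquad\text{and}\qquad\frac{-(l+1)S\omega+\nabla_\omega S}{2l+1}.$$
Each of these two families is orthogonal, with norms at most $1$.

For $l<\mu$, write $\int_0^a=\int_0^\infty-\int_a^\infty$. Let $p^\flat$ collect the terms with $\int_0^\infty$, and let $p^\sharp=p-p^\flat$. Then $p^\flat$ is a sum of multipoles. A moment $m_i$ of degree $l$ contributes $\frac{l(l+1)}{(2l+1)^2}m_i^2$ to its Dirichlet integral outside $B_1$. Hence $\|\nabla p^\flat\|_{L^2(|x|>1)}\le|\mathbf m(F)|$.

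Multiply the coefficients of $p^\sharp$ by $a^{\mu+1/2}$, and $f_S,\tilde f_S$ by $t^{\mu+3/2}$. The integrals defining $p^\sharp$ become convolutions for the measure $dt/t$, with kernels of $L^1$ norms $|\mu-l-\frac12|^{-1}\le2$ and $(\mu+l+\frac12)^{-1}\le1$. Thus
$$\||x|^{\mu-1}p^\sharp\|\le3\,\||x|^\mu F\|.$$
Since $\Delta p^\sharp=\operatorname{div}F$ away from $0$, Caccioppoli's inequality with weight $|x|^\mu$ gives $\||x|^\mu\nabla p^\sharp\|\le C\mu\||x|^\mu F\|\le C\mu\|\rho F\|$.

Outside $B_1$ we use these two bounds and $\rho\le\min\{2^\mu,|x|^\mu\}$. Inside $B_1$ we use $\|\nabla p\|\le\|F\|$. ∎

**Lemma 3.3.** *Let $\ell=T^{-\beta}$ in case (i) and $\ell=\frac{k-1}{12}\log\frac1T$ in case (ii). For small $T$ there are $\phi\in W((0,T),\mathrm D(L),H)$ and $\pi\in L^2((0,T),H^1)$, both vanishing outside $B_{4r}$, such that $f=-\partial_t\phi-\Delta\phi-\mathsf S(\phi)\hat u+\nabla\pi$ and $\phi$ satisfy*
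$$\|\phi(0)\|^2\ge e^{-\ell}\|\phi(0)\|_{H^1}>0,\qquad\|\phi(T)\|\le C,\qquad\|f\|_{L^2((0,T)\times\Omega)}\le e^{-4\ell}.$$

*Proof.* Fix a smooth $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. In case (i), take it of Gevrey order $1+\delta$, where $\beta(\frac32+\delta)<\frac32$. Let $u_*=\chi(t/T)1_{B_{2r}}\hat u$, and solve
$$-\partial_tq-\Delta q=\mathbb PF,\quad F=\mathsf S(q)u_*\quad\text{in }(0,4T)\times\mathbb R^3,\qquad q(4T)=q_1 .$$
Here $q_1$ is a unit vector in the span of the first $n$ Stokes eigenfunctions of $B_r$, extended by zero. The energy estimate gives $\|q(t)\|\le C$. Put $\mu=\lceil8\ell\rceil$.

**Step 1:** *$q(0)$ is not too small.* We use the Dirichlet quotient $Q=\|\nabla q\|^2/\|q\|^2$, as in [7]. With primes denoting derivatives in reversed time,
$$\tfrac12Q'\|q\|^2=-\|\Delta q+Qq\|^2-(\mathbb PF,\Delta q+Qq)\le\tfrac14\|F\|^2\le CQ\|q\|^2 .$$
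So $Q\le Cn^{2/3}$ throughout. Also $(\log\|q\|)'\ge-Q-C\sqrt Q$. Choosing $n=\lfloor c_0(\ell/T)^{3/2}\rfloor$ with $c_0$ small, we obtain
$$\|q(0)\|\ge e^{-\ell/2},\qquad\|q(0)\|_{H^1}\le Cn^{1/3}\|q(0)\|. \tag{3.1}$$

**Step 2:** *choice of $q_1$.* We claim that $q_1$ can be chosen so that
$$2^\mu\|\mathbf m(F)\|_{L^2(0,4T)}\le1. \tag{3.2}$$
Note that $F=0$ for $t\ge2T$. By Leibniz's rule, Lemma 2.1 applies on $(0,4T)$. In case (i) we take $m=2\mu$ and $\Theta=C(m^{1+\delta}/T+m^s)$. In case (ii) we take $m=k$ and $\Theta=C/T$. The lemma gives
$$\|\partial_t^m\mathbf m(F)\|_{L^2(0,2T)}\le C2^\mu\Lambda^{m+1}.$$

Divide $(0,2T)$ into $P$ equal intervals. Require $\mathbf m(F)$ and its first $m-1$ derivatives to vanish at each left endpoint. These are fewer than $\mu^2mP$ linear conditions on $q_1$. When they hold, Taylor's formula gives
$$2^\mu\|\mathbf m(F)\|_{L^2}\le C4^\mu\Lambda\,\frac{(2T\Lambda/P)^m}{m!}.$$

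In case (i), take $P=\lceil2e^2T\Lambda/m\rceil$. The right side is at most $C\Lambda(4/e^2)^\mu$, which tends to $0$. The number of conditions is at most $C\ell^2(\ell^{1+\delta}+T\ell^s)$. This is $o(n)$, by the choice of $\delta$ and because $\beta(s+\frac12)<\frac52$.

In case (ii), take $P=\lceil1/T\rceil$. The right side is at most $C4^\mu T^{k-1}$, which tends to $0$ because $8\log4<12$. The number of conditions is again $o(n)$.

In both cases the conditions have a solution of norm one, and (3.2) follows.

**Step 3:** *localization.* Test the equation with $\rho^2q$. Since $|\nabla\rho|\le C\mu\rho$, Lemma 3.2 gives
$$\tfrac12(\|\rho q\|^2)'+\|\rho\nabla q\|^2\le C\mu\|\rho\nabla q\|\,\|\rho q\|+2^\mu|\mathbf m(F)|\,\|\rho q\| .$$
We have $\rho q_1=q_1$. By (3.2) and Gronwall's lemma, $\rho q$ in $L^\infty_tL^2_x$, and $\rho\nabla q$ and $\rho\,\mathbb PF$ in $L^2_{t,x}$, are bounded by $C\mu e^{C\mu^2T}=e^{o(\ell)}$.

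Outside $B_{2r}$ we have $\rho=2^\mu\ge e^{5.5\ell}$ and $\mathbb PF=-\nabla p$. So $q$, $\nabla q$ and $\nabla p$ are $O(e^{-5\ell})$ there, in the same norms. By interior regularity for the heat equation, $q$ is also $O(e^{-5\ell})$ in $W((0,4T),H^2(\mathcal A),L^2(\mathcal A))$, where $\mathcal A=B_{4r}\setminus\overline{B_{3r}}$.

**Step 4:** *truncation.* Take $\psi\in C_c^\infty(B_{4r})$ equal to $1$ near $\overline{B_{3r}}$. Let $\mathfrak B$ be Bogovskii's right inverse of the divergence in $\mathcal A$. On functions of zero mean it is bounded from $L^2$ to $H^1_0$ and from $H^1_0$ to $H^2_0$. Normalize $p$ to have zero mean in $\mathcal A$, and set
$$\phi=\psi q-\mathfrak B(\nabla\psi\cdot q),\qquad\pi=\psi p .$$
For $t<T$, the residual $f$ vanishes in $B_{2r}$ and equals $-\mathsf S(q)\hat u$ in $B_{3r}\setminus B_{2r}$. There and in $\mathcal A$, it is $O(e^{-5\ell})$ by Step 3. Finally, (3.1) and Step 3 give
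$$\|\phi(0)\|^2/\|\phi(0)\|_{H^1}\ge c\,n^{-1/3}e^{-\ell/2}\ge e^{-\ell}.$$
In case (ii), the last inequality uses $k\ge14$. ∎

### 3.2. Proof of Theorem 3.1

Fix a nonzero solenoidal $\phi\in C_c^\infty(\Omega)$, and let $v$ satisfy (1.2) with $v(0)=\delta\phi$. By (2.2),
$$\delta\|\phi\|^2\le C\int_0^\infty(\|v\|+\|v\|^2)\,dt .$$
Letting $\delta\to0$ gives $\mathfrak C(\hat u,\lambda)\ge c\lambda$.

Now take $\phi$ from Lemma 3.3 and $v_0=\phi(0)/\|\phi(0)\|_{H^1}$. Every Oseen–Stokes solution starting at $v_0$ satisfies
$$e^{-\ell}\le(v_0,\phi(0))=(v(T),\phi(T))+\int_0^T(v,f)\,dt\le C\|v(T)\|+e^{-4\ell}\|v\|_{L^2((0,T)\times\Omega)} .$$
With (2.4), this gives $\mathfrak N(\hat u,T)\ge ce^{3\ell}$, which implies both bounds on the cost.

For a solution of (1.1) that starts at $\delta v_0$ and satisfies (1.2), the same identity holds up to $O(\delta^2)$. Letting $\delta\to0$ gives
$$e^{-\ell}\le\mathfrak C(\hat u,\lambda)\,(Ce^{-\lambda T}+e^{-4\ell}).$$
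Choose $T$ with $\lambda T=4\ell$. Then $\mathfrak C(\hat u,\lambda)\ge ce^{3\ell}$. In case (i), $\ell=(\lambda/4)^{\beta/(1+\beta)}$, and we take $\beta$ close to $\beta_s$. In case (ii), $e^{3\ell}\ge c(\lambda/\log\lambda)^{(k-1)/4}$, and $\frac{k-1}4>\frac k5$. ∎

## 4. The Oseen–Stokes system: null controls of polynomial cost

**Theorem 4.1.** *For every nondegenerate actuator $g$ there is $b_1\ge1$ with the following property. Let $\hat u=\hat u_0+\varepsilon w_k$ be as in part (a) of the Main Theorem. For all $a\ge0$, $T\in(0,1]$ and $v_0\in H$, some control $\zeta=\kappa g$ with $\kappa\in H^1_0(a,a+T)$ drives the Oseen–Stokes system from $v(a)=v_0$ to $v(a+T)=0$, and*
$$\|\kappa\|_{H^1}\le CT^{-b_1k}\|v_0\| .$$

### 4.1. Auxiliary results

Let $X=\nabla h$ with $h$ harmonic, and let $q$ be solenoidal and vanish on $\Gamma$. Their commutator
$$Z=X\cdot\nabla q-q\cdot\nabla X=\operatorname{curl}(q\times X)$$
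belongs to $H$, because $q\times X$ vanishes on $\Gamma$. Since $\mathsf S(q)X=Z+\nabla(X\cdot q)$, we have
$$\Pi(\mathsf S(q)X)=Z. \tag{4.1}$$

**Lemma 4.2.** *Suppose that $h\in C^2(\overline\Omega)$, $q\in C^1(\overline\Omega)$, and that $|h|,|X|,|\nabla X|,|q|,|\nabla q|\le1$. Then $\|\,|X|\,q\,\|\le C\|Z\|^{1/30}$, where $C$ depends only on $\Omega$.*

*Proof.* We may assume $\|Z\|\le\delta$ with $0<\delta\le1$, and prove the bound with $\delta$ in place of $\|Z\|$. Since $\operatorname{div}(hX)=|X|^2$,
$$\int_\Omega|X|^2f\le\int_\Omega|X\cdot\nabla f|\qquad\text{for }f\in W^{1,1}_0(\Omega). \tag{4.2}$$

**Step 1:** *the component of $q$ across $X$.* Let $Y=q\times X$. Choose $\varphi\in H^1$, constant on each component of $\Gamma$, to minimize the norm of $\varrho=Y-\nabla\varphi$. Then $\varrho$ is solenoidal, has zero tangential trace, and has zero flux through each component of $\Gamma$. Such fields satisfy $\|\varrho\|\le C\|\operatorname{curl}\varrho\|$ [3, Section 3]. Hence $\|\varrho\|\le C\delta$.

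Let $\mathrm d(t)$ be the distance from $t\in\mathbb R$ to the finite set $\varphi(\Gamma)$, and let $\psi=\mathrm d(\varphi)\in H^1_0$. Since $X\cdot Y=0$, we have $|X\cdot\nabla\psi|\le|X||\varrho|$. So (4.2) with $f=\psi^2$ gives $\|\,|X|\psi\|\le C\delta$. As $|Y|\le|X|$, for every $\sigma>0$,
$$\int_{\{\psi\ge\sigma\}}|Y|^2\le C\delta^2/\sigma^2 .$$
The function $\Upsilon(t)=\int_0^t1_{\{\mathrm d<\sigma\}}$ is bounded by $C\sigma$. Therefore
$$\int_{\{\psi<\sigma\}}|Y|^2=-\int_\Omega\Upsilon(\varphi)\operatorname{div}Y+\int_{\{\psi<\sigma\}}Y\cdot\varrho\le C(\sigma+\delta).$$
Taking $\sigma=\delta^{2/3}$ gives $\|Y\|\le C\delta^{1/3}$.

**Step 2:** *the component along $X$.* Where $X\ne0$, write $q=aX+|X|^{-2}X\times Y$, with $a=|X|^{-2}q\cdot X$. Taking the divergence gives
$$|X\cdot\nabla a|\le|Z|/|X|+2|Y|/|X|^2 .$$
Let $0<\eta\le1$. Testing $\Delta X_i=0$ with the truncation of $X_i$ at $\pm2\eta$ gives $\int_{\{|X_i|<2\eta\}}|\nabla X_i|^2\le C\eta$. Hence
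$$\int_{\{|X|<2\eta\}}|\nabla X|\le C\eta^{1/2}.$$

Let $\chi$ be $0$ on $[0,1]$, $1$ on $[2,\infty)$, and affine in between. The function $f=\chi(|X|/\eta)\,a^2/(1+a^2)$ is Lipschitz and vanishes on $\Gamma$. By (4.2) and the last two bounds,
$$\int_\Omega|X|^2f\le C\big(\eta^{1/2}+\delta\eta^{-1}+\delta^{1/3}\eta^{-2}\big).$$
Where $|X|\ge2\eta$ we have $|X|^2f\ge\frac12(q\cdot X)^2$. Elsewhere $(q\cdot X)^2\le4\eta^2$. With $\eta=\delta^{2/15}$ we get $\|q\cdot X\|^2\le C\delta^{1/15}$. To conclude, use $|X|^2|q|^2=(q\cdot X)^2+|Y|^2$. ∎

**Corollary 4.3.** *There is an absolute constant $C_1$ with the following property. Let $h$ be harmonic with $\|h\|_{C^3}\le1$, and let $X=\nabla h$ satisfy (2.5). Let $q\in V$ with $\|q\|_{H^3}\le1$ and $\|q\|\ge\sigma$, where $\sigma\le\sigma_0(\Omega,C_0)$. Then*
$$\|\Pi_N(\mathsf S(q)X)\|\ge\sigma^{C_1d}\qquad\text{for all }N\ge\sigma^{-C_1d}.$$

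*Proof.* We have $\|q\|_{C^1}\le C$, so (2.5) gives $\sigma^2\le\eta^{-2}\|\,|X|q\|^2+C\eta^{1/d}$ for all $\eta>0$. Take $\eta=\sigma^{3d}$. Then $\|\,|X|q\|\ge\sigma^{5d}$, and Lemma 4.2 yields $\|Z\|\ge\sigma^{151d}$.

Also $\|Z\|_{H^1}\le C$. By (2.1), $\|Z-\Pi_NZ\|\le CN^{-1/12}$. Now use (4.1). ∎

The next lemma says that the response to a rapidly oscillating control is close to the potential flow.

**Lemma 4.4.** *Let the target $u$ be bounded in $C^2$. Let $v$ be the Oseen–Stokes solution with zero initial value and control $\kappa g$, where $\kappa\in C_c^\infty(I)$ and $|I|\le1$. Let $\kappa_1$ be the primitive of $\kappa$ vanishing at the initial time. If $|\kappa|\le C$ and $|\kappa_1|\le C/\omega$ with $\omega\ge1$, then*
$$\|v-\kappa X\|_{L^2(I\times\Omega)}\le C\omega^{-1/8}.$$

*Proof.* By (2.6), $y=v-\kappa X$ satisfies, in $\mathrm D(L)'$,
$$\partial_ty+Ly+\Pi\mathcal B(u)y=\kappa L\Pi G+\kappa f,$$
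where $f=-\Pi\mathcal B(u)X$ is bounded in $C^1(\overline I,H)$.

Let $y_0$ solve $\partial_ty_0+Ly_0=\kappa L\Pi G$ with zero initial value. Estimating Duhamel's formula directly, and also after one integration by parts, gives
$$|(y_0,e_i)|\le C\min\{1,\alpha_i/\omega\}\,|(G,e_i)|.$$
By (2.1), $\|y_0(t)\|\le C\omega^{-1/8}$.

The remainder $y_1=y-y_0-\kappa_1f$ has zero initial value and solves the equation of $y$ with right side
$$-\Pi\mathcal B(u)(y_0+\kappa_1f)-\kappa_1(\partial_tf+Lf).$$
This is $O(\omega^{-1/8})$ in $L^2(I,\mathrm D(L)')$. By duality with maximal regularity for (2.3), $y_1$ is $O(\omega^{-1/8})$ in $L^2(I,H)$. ∎

### 4.2. Proof of Theorem 4.1

Normalize $g$ so that $\|h\|_{C^3}\le1$. Put $K=24k+2$ and $\omega_j=2\pi j^{24}$. Let $\tau$ be small, and let $q$ solve (2.3) in $(a,a+\tau)$ with
$$q(a+\tau)\in V,\qquad\|q(a+\tau)\|=1,\qquad\|q(a)\|\ge\tau .$$
We first find a nonzero $\kappa\in C_c^\infty(a,a+\tau)$ with
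$$\Big|\int\kappa\,o_q\,dt\Big|\ge\tau^{b_1k}\|\kappa\|_{H^1}. \tag{4.3}$$

**Step 1:** *choice of a mode.* Let $I=(a,a+\frac\tau2)$ and $t_0=a+\frac\tau8$. By Lemma 2.1 with $m=2$, both $q$ and $\partial_tq$ are $O(\tau^{-4})$ in $L^\infty(I,H^2)$. Elliptic regularity in (2.3) then gives $\|q(t)\|_{H^3}\le\tau^{-5}$ on $I$. The energy estimate gives $\|q(t_0)\|\ge\tau^2$.

Set $f_l(t)=(e_l,\mathsf S(q(t))X)$, and apply Corollary 4.3 to $\tau^5q(t_0)$. We obtain $c_1\ge6$, depending only on $d$, and an index $i\le\tau^{-c_1}$, such that
$$|f_i(t_0)|\ge2\tau^{c_1},\qquad|f_l|+|\dot f_l|+\|\nabla q\|_{L^\infty}\le\tau^{-c_1}\ \text{ on }I,\text{ for all }l .$$
With $\sigma=\tau^{2c_1}$, it follows that $f_i$ has constant sign and $|f_i|\ge\tau^{c_1}$ for $|t-t_0|\le\sigma$.

**Step 2:** *choice of a frequency.* Take $j\in[\tau^{-5c_1},4\tau^{-5c_1}]$ with $\iota(j)=i$. Fix a nonnegative $\vartheta\in C_c^\infty(-1,1)$ with integral $1$, and set
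$$\kappa(t)=\vartheta\Big(\frac{t-t_0}\sigma\Big)\cos\omega_jt .$$
Let $J=j^{1-1/K}$, so that $J\ge1/\sigma$. Write $\hat u=u^\flat+\varepsilon w^\sharp$, where $w^\sharp$ consists of the terms of (1.3) with index $l>J$. Then
$$\|w^\sharp(t)\|\le\sum_{l>J}l^{-K}\le Cj^{2-K}. \tag{4.4}$$

For the target $u^\flat$, let $v^\flat$ be the solution on $I$ with control $\kappa g$ and zero initial value. Let $q^\flat$ be the adjoint solution for $u^\flat$ that agrees with $q$ at time $a+\frac\tau2$. Applying (2.7) to $(v^\flat,q)$ and to $(v^\flat,q^\flat)$ gives
$$\int\kappa\,o_q=\int\kappa\,o_{q^\flat}+\varepsilon\int\kappa\,(w^\sharp,\mathsf S(q)X)+\varepsilon\int_I\big(w^\sharp,\mathsf S(q)(v^\flat-\kappa X)\big). \tag{4.5}$$

**Step 3:** *the three integrals in (4.5).* We have $\|\partial_t^mu^\flat\|_{L^\infty}\le C_mJ^{24m}$ for all $m$. By Lemma 2.1, $\partial_t^mo_{q^\flat}$ is bounded by $C_mJ^{24(m+2)}$ in $L^2(a,a+\frac\tau4)$. After $m$ integrations by parts, the first integral is at most $C_mJ^{48}(J/j)^{24m}$. For a large fixed $m$, this is $O(j^{-K-1})$.

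The second integral equals
$$\sum_{l>J}l^{-K}\int\vartheta\Big(\frac{t-t_0}\sigma\Big)f_{\iota(l)}(t)\cos\omega_jt\,\cos\omega_lt\,dt .$$
Its only nonoscillating part comes from $l=j$, and has modulus at least $\frac12j^{-K}\tau^{3c_1}$. All other frequencies $\omega_j\pm\omega_l$ have modulus at least $j^{23}$. By one integration by parts and (4.4), they contribute at most $C\tau^{-c_1}j^{-K-21}$.

The primitive of $\kappa$ is $O(1/\omega_j)$. By Lemma 4.4 and (4.4), the third integral is at most $C\tau^{-c_1}j^{2-K}j^{-3}$.

Since $j^{-1}\le\tau^{5c_1}$, all the errors are $O(j^{-K}\tau^{4c_1})$. Hence, for small $\tau$,
$$\Big|\int\kappa\,o_q\Big|\ge\tfrac14|\varepsilon|\,j^{-K}\tau^{3c_1}.$$
As $\|\kappa\|_{H^1}\le Cj^{24}$, this proves (4.3), with $b_1$ depending only on $c_1$.

**Step 4:** *duality and concatenation.* Write $v(a+\tau)=\mathcal Sv_0+\mathcal R\kappa$, with $\mathcal R:H^1_0(a,a+\tau)\to H$. Let $q_1=q(a+\tau)$. By (2.7), $\mathcal S^*q_1=q(a)$ and $(\mathcal R\kappa,q_1)=\int\kappa\,o_q$. Since $\mathcal S$ is uniformly bounded, (4.3) and density give
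$$\|\mathcal S^*q_1\|\le C\tau^{-b_1k}\|\mathcal R^*q_1\|_{H^1}+\tau\|q_1\|\qquad(q_1\in H).$$
By Hahn–Banach separation (see [19, Theorem 2.1]), each $v_0\in H$ therefore has a control with
$$\|\kappa\|_{H^1}\le C\tau^{-b_1k}\|v_0\|,\qquad\|v(a+\tau)\|\le\tau\|v_0\| .$$

It is enough to treat small $T$. Use these controls on consecutive intervals of lengths $2^{-n}T$, $n\ge1$. The $n$-th control has norm at most $C(2^n/T)^{b_1k}T^{n-1}\|v_0\|$. If $T\le2^{-b_1k-1}$, these norms sum to at most $CT^{-b_1k}\|v_0\|$. The solution is continuous in $L^2$, so it vanishes at $a+T$. ∎

## 5. Stabilization of the Navier–Stokes system

### 5.1. An integral feedback with polynomial constants

**Theorem 5.1.** *Let $g$, $b_1$ and $\hat u$ be as in Theorem 4.1, and let $b=7b_1$. For large $\lambda$ there are functionals $\mathbf K^{\lambda,t}$ on $L^2(\Omega,\mathbb R^3)$, weakly continuous in $t$ and of norm at most $\lambda^{bk}$, with the following property. Let $v_0$ be solenoidal, with $v_0|_\Gamma\in\mathbb Rg$ and $\|v_0\|_{H^1}\le\lambda^{-bk}$. Then (1.1), (1.4) has a unique global strong solution starting at $v_0$, and*
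$$\|v(t)\|_{H^1}\le\lambda^{bk}e^{-\lambda t}\|v_0\|_{H^1}\qquad(t\ge0).$$

*Proof.* Put $\Lambda=\lambda^{b_1k}$.

**Step 1:** *the linear feedback.* As in [22], we regard $\xi=(z,\kappa)\in H\times\mathbb R$ as the state of (2.6), and $\varkappa=\dot\kappa$ as the control. The control operator $\mathbf B\varkappa=(-\varkappa\Pi G,\varkappa)$ is bounded.

From any state at any time $a$, bring $\kappa$ linearly to $0$ in time $1/\lambda$. Then apply Theorem 4.1 with $T=1/\lambda$. This shows that
$$\inf_\varkappa\int_a^\infty e^{2\lambda(t-a)}\big(\|\xi\|^2+\varkappa^2\big)\,dt\le C\Lambda^2\|\xi(a)\|^2. \tag{5.1}$$

We use linear quadratic theory for evolution families with a bounded control operator [15]. If the infimum is always finite, it equals $(P(a)\xi(a),\xi(a))$ for a weakly continuous family $P(a)\ge0$, and it is attained by the feedback $\varkappa=-\mathbf B^*P(t)\xi$. By (5.1), this feedback has norm at most $C\Lambda^2$.

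Since $\kappa=(v,X)/\|X\|^2$ and $z=\Pi(v-\kappa G)$, the feedback is given by a functional $\mathbf K^{\lambda,t}$ of $v\in L^2$, with the same bound.

**Step 2:** *the nonlinear term.* Add a source $f$ to the closed-loop equation for $z$. By (5.1) and Duhamel's formula,
$$\|e^{\lambda t}\xi\|_{L^2(\mathbb R_+,H\times\mathbb R)}\le C\Lambda\big(\|\xi(0)\|+\|e^{\lambda t}f\|_{L^1(\mathbb R_+,H)}\big).$$
Define
$$\|\xi\|_{\mathcal Z}=\|e^{\lambda t}z\|_{W(\mathbb R_+,\mathrm D(L),H)}+\|e^{\lambda t}\kappa\|_{H^1(\mathbb R_+)}.$$
Apply maximal regularity for $\partial_t+L$ to $e^{\lambda t}z$, and absorb the first order term by interpolation. This yields
$$\|\xi\|_{\mathcal Z}\le C\Lambda^3\big(\|v_0\|_{H^1}+\|e^{2\lambda t}f\|_{L^2(\mathbb R_+,H)}\big).$$

For $v=z+\kappa G$ and $v'=z'+\kappa'G$ we have $\|e^{2\lambda t}\,v\cdot\nabla v'\|_{L^2_{t,x}}\le C\|\xi\|_{\mathcal Z}\|\xi'\|_{\mathcal Z}$. So if $\|v_0\|_{H^1}\le c\Lambda^{-6}$, the contraction principle gives a solution with $\|\xi\|_{\mathcal Z}\le C\Lambda^3\|v_0\|_{H^1}$. Uniqueness among strong solutions follows from the energy estimate for a difference. ∎

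### 5.2. Targets of Gevrey order greater than two

**Theorem 5.2.** *Let $s>2$ and $\beta>\frac5{2s+1}$. There is a target vanishing on $\Gamma$, with $\sup_t\|\partial_t^j\hat u(t)\|_{C^2(\overline\Omega)}\le R^{j+1}(j!)^s$ for all $j$, such that*
$$\mathfrak N(\hat u,T)\le\exp(CT^{-\beta})\quad(T\le1),\qquad\mathfrak C(\hat u,\lambda)\le\exp\big(C\lambda^{\beta/(1+\beta)}\big)\quad(\lambda\ge1).$$

*Proof.* We may assume $\beta<1$. Since $\beta(s-1)>1$, there is $s_0>1$ with $\beta(s-s_0)\ge1$. Fix $\vartheta$ of Gevrey order $s_0$, supported in $(0,1)$ and equal to $1$ on $[\frac13,\frac23]$.

For small $\tau$, let $\ell=\tau^{-\beta}$ and $d=\lceil\ell/\log\ell\rceil$. Let $n\le C(\ell/\tau)^{3/2}$ be the number of eigenvalues $\alpha_i\le\ell/\tau$. Note that $1/\tau\le\ell^{s-s_0}$.

**Step 1:** *a target on $(0,\tau)$.* Let $\mathcal Y$ be the space of harmonic polynomials of degree at most $d$ with zero mean in $\Omega$. Consider the $\mathcal Y$-valued trigonometric polynomials $P(t)$ of period $\tau/3$ and degree at most $\tau\ell^s$, normed by the quadratic mean of $\|\nabla P(t)\|$. They form a space of dimension at least $d^2\tau\ell^s$. This exceeds $2n$, because $\beta(s+\frac12)>\frac52$. Fix a subspace $\mathcal P$ of dimension $2n$.

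The Remez inequality [8] says that a polynomial $p\ne0$ of degree at most $d$ on a ball $B$ satisfies
$$|\{x\in B:|p|\le\eta\sup\nolimits_B|p|\}|\le C\eta^{1/d}|B|.$$
Apply it on a ball containing $\Omega$, together with Markov's inequality. If $Y\in\mathcal Y$ and $\|\nabla Y\|=1$, then $h=e^{-Cd}Y$ has $\|h\|_{C^3}\le1$ and satisfies (2.5) with $C_0$ independent of $d$.

On $H_n$ we have $\|q\|_{H^3}\le\ell^C\|q\|$. So Corollary 4.3 gives, for some $N\le e^{C\ell}$,
$$\|\Pi_N(\mathsf S(q)\nabla Y)\|\ge e^{-C\ell}\|q\|\,\|\nabla Y\|\qquad(q\in H_n,\ Y\in\mathcal Y).$$

For $q_1\in H_n$ let $q(t)=e^{-(\tau-t)L}q_1$, so that $\|q(t)\|\ge e^{-\ell}\|q_1\|$. Define a linear map $\Phi:H_n\otimes\mathcal P\to L^2((0,\tau),H_N)$ by
$$\Phi(q_1\otimes P)(t)=\vartheta(t/\tau)\,\Pi_N\big(\mathsf S(q(t))\nabla P(t)\big).$$
Its norm is at most $e^{C\ell}$, and it maps products of unit vectors to vectors of norm at least $e^{-C\ell}$. By Lemma A.1 there is $\xi$, with $|\xi|\le1$, such that $U=\Phi\xi$ satisfies
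$$\sup_{|P|=1}\int_0^\tau\vartheta(t/\tau)\,\big(U,\mathsf S(q)\nabla P\big)\,dt\ge e^{-C\ell}\|q_1\|\qquad(q_1\in H_n). \tag{5.2}$$

The function $U$ is $\vartheta(t/\tau)$ times a sum of exponentials whose complex rates are $O(\ell^s)$. The $C^2$ norms of the coefficients sum to at most $e^{C\ell}$. Using $\tau^{-j}(j!)^{s_0}\le(\ell+j)^{sj}$ and $(\ell+j)^j\le e^{\ell+j}j!$, we find
$$\|\partial_t^jU\|_{C^2(\overline\Omega)}\le e^{C\ell}C^j(j!)^s. \tag{5.3}$$

**Step 2:** *control of the low modes.* Take the target $\varepsilon U$, where $\varepsilon=e^{-K_0\ell}$ and $K_0$ is a large constant. Take as control the trace of $X=\vartheta(t/\tau)\nabla P$. The Oseen–Stokes solution is $v=X+y$, where $y$ vanishes on $\Gamma$ and
$$\partial_ty+Ly+\varepsilon\Pi\mathcal B(U)y=-\varepsilon\Pi\mathcal B(U)X .$$
If $y(0)=0$, then $\|y(t)\|\le\varepsilon e^{C\ell}|P|$, and
$$(y(\tau),q_1)=\varepsilon\int_0^\tau\big(U,\mathsf S(q)(X+y)\big)\,dt .$$
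By (5.2), the adjoint of $P\mapsto\Pi_ny(\tau)$ is bounded below by $\varepsilon e^{-C\ell}-\varepsilon^2e^{C\ell}\ge\frac12\varepsilon e^{-C\ell}$.

Hence there is a constant $K$ with the following property. Each $v_0\in H$ has a control for which $v(\tau)\in H$, $\Pi_nv(\tau)=0$, and the norm of $v$ in $L^\infty_tL^2\cap L^2_tH^1$ is at most $e^{K\ell}\|v_0\|$. If $v_0\in V$, the norm in $L^\infty_tH^1\cap L^2_tH^2$ is at most $e^{K\ell}\|v_0\|_{H^1}$.

**Step 3:** *one stage.* Let $A=3K/(2-2^\beta)>3K$. A *stage* is the interval of Step 2, followed by an interval of length $(K+A)\tau$ on which target and control vanish. Over a stage, the linear evolution multiplies the $L^2$ norm, or the $H^1$ norm, by at most $Ce^{-A\ell}$.

For (1.1), use the same control, and suppose that $x=\|v_0\|_{H^1}\le e^{-A\ell}$. By the contraction principle, a strong solution exists and differs from the linear one by $O(e^{2K\ell}x^2)$ in $L^\infty_tH^1\cap L^2_tH^2$. So, for either system, the stage multiplies the norm by at most
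$$e^{-(A-3K)\ell}=e^{-A(2^\beta-1)\ell}.$$

**Step 4:** *concatenation.* For each large $m$, fill $(2^{-m-1},2^{-m})$ with consecutive stages having $\tau_i=2^{-i}\tau_0$, $i\ge0$. Let the target be zero elsewhere. By (5.3), for large $K_0$ the sum of all pieces converges and has the stated regularity.

Let $T=2^{-m}$. Use no control before time $T/2$, and then the controls of the stages in $(T/2,T)$. We have $\ell_{i+1}=2^\beta\ell_i$ and $\ell_0\le CT^{-\beta}$. Let $x_i$ be the norm at the start of stage $i$. By Step 3,
$$x_i\le e^{-A(\ell_i-\ell_0)}x_0 .$$
In particular, the condition $x_i\le e^{-A\ell_i}$ needed for (1.1) propagates from $i=0$. Moreover $\sum_ie^{K\ell_i}x_i\le Ce^{K\ell_0}x_0$.

So the solution reaches zero at time $T$, and the solution and its trace are at most $\exp(CT^{-\beta})$ times the initial norm. This proves the bound on $\mathfrak N$. Continuing the solution by zero gives $\mathfrak C(\hat u,\lambda)\le\exp(\lambda T+CT^{-\beta})$. Choose $T\asymp\lambda^{-1/(1+\beta)}$. ∎

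### 5.3. Remarks

For $s\le2$, the exponent $\beta_s=1$ of the cost is attained by $\hat u=0$. To see this, apply [10] in a ball containing $\overline\Omega$, with a control outside $\overline\Omega$, and restrict the solution to $\Omega$. Thus $\beta_s$ is the optimal exponent for every $s\ge1$.

Three points are left open: the best constant $b$ in part (a), the bounds at the exponents $\theta_s$ and $\beta_s$ themselves, and whether part (c) holds with controls confined to a small part of $\Gamma$.

## A. Appendix

### A.1. Proof of Lemma 2.2

For smooth $f$ of zero mean on $\Gamma$, let $h_f$ be a harmonic function with Neumann datum $f$. We claim that, at each $x\in\Gamma$, the tangential gradients of the functions $h_f$ with $\operatorname{supp}f\subset\Gamma_{\rm c}$ span the tangent plane.

Otherwise some tangent vector $\xi\ne0$ is orthogonal to all of them. Let $\psi$ be a harmonic function whose Neumann datum is the distribution $\varphi\mapsto\xi\cdot\nabla\varphi(x)$. It is smooth on $\overline\Omega\setminus\{x\}$. By symmetry of the Neumann-to-Dirichlet map,
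$$\int_\Gamma\psi f=\xi\cdot\nabla h_f(x)=0$$
for all $f\in C_c^\infty(\Gamma_{\rm c}\setminus\{x\})$ of zero mean. So $\psi$ is constant on $\Gamma_{\rm c}\setminus\{x\}$, where also $\partial_{\mathbf n}\psi=0$. By uniqueness for the Cauchy problem, $\psi$ is constant in $\Omega$. This contradicts its Neumann datum and proves the claim.

By compactness, finitely many $f_i$ have the spanning property at every point of $\Gamma$. By the parametric transversality theorem, $h_f|_\Gamma$ is a Morse function for almost every linear combination $f$ of them. Then $\nabla h_f$ has no zero of infinite order on $\Gamma$, and by analyticity it has none in $\Omega$. Take $g=f\mathbf n$.

For (2.5), extend $X$ smoothly across $\Gamma$. Near each zero in $\overline\Omega$, some directional derivative of some order $l\ge1$ of a component of $X$ is bounded away from zero. If $|\varphi^{(l)}|\ge1$ on an interval, then $|\{|\varphi|\le\eta\}|\le C_l\eta^{1/l}$ [9, Section 2]. Fubini's theorem and compactness give (2.5). ∎

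### A.2. A lemma on bilinear maps

**Lemma A.1.** *Let $\mathcal X$ and $\mathcal P$ be Euclidean spaces of dimensions $n$ and $2n$. Let $\Phi$ be a linear map of norm at most $1$ from $\mathcal X\otimes\mathcal P$ to a Hilbert space, with $|\Phi(x\otimes p)|\ge\eta|x||p|$ for some $\eta>0$. Then there is $\xi$, with $|\xi|\le3n$, such that*
$$\sup_{|p|=1}\langle\Phi\xi,\Phi(x\otimes p)\rangle\ge\frac{\eta^4}{72n}\,|x|\qquad(x\in\mathcal X).$$

*Proof.* Let $S_xp=\Phi^*\Phi(x\otimes p)$, so that the supremum is $|S_x^*\xi|$. For $|x|=1$, pairing with $x\otimes p$ gives $|S_xp|\ge\eta^2|p|$.

Let $\xi$ be a standard Gaussian vector. Then $S_x^*\xi$ is Gaussian in $\mathcal P$, with covariance at least $\eta^4$. So $|S_x^*\xi|\le\delta$ has probability at most $(\delta/\eta^2)^{2n}$.

Take $\delta=\eta^4/(36n)$ and a net of mesh $\delta/(6n)$ in the unit sphere of $\mathcal X$, with at most $(18n/\delta)^n$ points. The probability that $|S_x^*\xi|\le\delta$ at some point of the net is at most $2^{-n}$. The probability that $|\xi|>3n$ is at most $\frac29$. Choose $\xi$ outside both events. Since $|S_x^*\xi-S_{x'}^*\xi|\le|x-x'||\xi|$, we get $|S_x^*\xi|\ge\delta/2$ on the whole sphere. ∎
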